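# A One-Lemma Proof of the SimiSketch Error Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SimiSketch, due to Dong et al. [4], estimates the Jaccard similarity of two streaming multisets from hashed counters. Its main theorem says that a Count-Min row errs by less than $2\varepsilon+\frac{2\varepsilon}{1-\varepsilon}$, with probability at least that of the significant items avoiding one another. We prove this theorem from one two-sided inequality about a single pair of counters and one subtraction of fractions. The proof needs no truncated multisets, no stability lemma for the Jaccard similarity, and no separate error analysis of the union. It also gives the smaller bound $\frac{4\varepsilon}{1+2\varepsilon}$, which can be attained even when no two significant items collide.

## 1 INTRODUCTION

### 1.1 Background and Motivation

A Count-Min sketch [3] summarizes a stream by hashing its items into counters. Given two such summaries, the CM version of SimiSketch [4] divides the sum of the counterwise minima by the sum of the counterwise maxima. On skewed streams, where a few significant items carry all but an $\varepsilon$ fraction of the mass, this ratio should be close to the true Jaccard similarity.

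Theorem 3.5 of [4], the only theorem of that paper, makes this precise. Its proof introduces a third quantity, the similarity after the insignificant items are removed. It then compares both the truth and the estimate with that quantity, following numerators and denominators separately. We show that this detour can be dropped.

### 1.2 Our Proposed Solution

Hashing preserves the total mass $n=|A|+|B|$. The sizes of the true intersection and union add up to $n$, and so do their estimates. Hence the true and estimated similarities are two values of the same function $t\mapsto t/(n-t)$, and only the intersection needs to be analyzed. In a counter with at most one significant item, the intersection is overcounted by at most the insignificant mass in that counter. These two observations give the theorem.

Section 2 fixes the notation and reviews earlier work. Section 3.1 contains the whole proof, and Section 3.2 gives a by-product. Section 4 examines tightness and compares the two proofs.

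## 2 BACKGROUND AND RELATED WORK

### 2.1 Problem Statement

Let $A,B$ be finite multisets, not both empty, with multiplicity functions $m_A,m_B$. Let $X$ be the set of items occurring in either, and put $n:=|A|+|B|$. Intersection and union take the pointwise minimum and maximum of multiplicities. The Jaccard similarity is $J_{AB}:=|A\cap B|/|A\cup B|$.

A *row* of length $l$ with hash function $h:X\to\{0,\dots,l-1\}$ has counters and estimate

$$a_j:=\sum_{h(x)=j}m_A(x),\qquad b_j:=\sum_{h(x)=j}m_B(x),\qquad \hat J_{AB}:=\frac{\sum_j\min\{a_j,b_j\}}{\sum_j\max\{a_j,b_j\}}.$$

The CM version keeps several independent rows and reports their smallest estimate. The theorem concerns each row individually, so we omit the row index.

For $\varepsilon\in(0,1)$, an *$\varepsilon$-support* $Supp_\varepsilon(A)$ is any set of items of $A$ whose multiplicities total at least $(1-\varepsilon)|A|$. Fix one for $A$ and one for $B$, and put

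$$S:=Supp_\varepsilon(A)\cup Supp_\varepsilon(B),\qquad k:=|S|.$$

The items of $S$ are called *significant*. The statement to be proved [4, Theorem 3.5] is that, for a uniformly random function $h$,

$$\Pr\left[\,|J_{AB}-\hat J_{AB}|<2\varepsilon+\frac{2\varepsilon}{1-\varepsilon}\right]\ \ge\ \frac{l!}{(l-k)!\,l^k}.\tag{1}$$

The right side is read as $0$ when $k>l$.

### 2.2 Existing Solutions

The only earlier proof of (1) that we know is that of Dong et al. They restrict $A$ and $B$ to their $\varepsilon$-supports, obtaining $A'$ and $B'$. Their Lemma 3.4 bounds $J_{AB}$ above and below in terms of $J_{A'B'}$. Assuming that the significant items do not collide, they then use four inequalities on the counter sums to bound $\hat J_{AB}$ above and below in terms of $J_{A'B'}$. Separately, their Lemmas 3.1–3.3 show that $\hat J_{AB}\ge J_{AB}$.

We keep their no-collision event. Our inequality (3), once summed over the counters, also follows from inequalities stated in [4], although we prove it from scratch. Our contribution is to show that it suffices alone and gives a better constant.

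### 2.3 Sketching Algorithms

*2.3.1 Comparing counters.* Beierle [1] estimated the Dice coefficient $D=2|A\cap B|/n$ from a Count-Min row by $\frac2n\sum_j\min\{a_j,b_j\}$. He studied this estimator experimentally and noted that it never underestimates. Our proof amounts to bounding its error and applying the standard conversion $J=D/(2-D)$. In chemistry, hashing counts into a row is called *folding*. Virany and Tripp [6] measured the resulting overestimation of similarity, and Tripp [5, Proposition B.5] analyzed its bias.

*2.3.2 Charging errors to collisions.* Berinde et al. [2, proof of Theorem 1] use the fact that summing coordinates into buckets lowers the $\ell_1$ norm by at most twice the colliding mass. Since $2\min\{a,b\}=a+b-|a-b|$, inequality (3) expresses the same principle.

None of these results is assumed below.

## 3 THE PROOF

### 3.1 The Error Bound

**Lemma 3.1.** *Suppose that $h$ is injective on $T\subseteq X$ and that $\sum_{x\notin T}(m_A(x)+m_B(x))\le\tau n$. Then*

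$$0\le\hat J_{AB}-J_{AB}\le\frac{4\tau}{1+2\tau}.$$

**Proof.** Put $I:=|A\cap B|$ and $\hat I:=\sum_j\min\{a_j,b_j\}$. Since $\min\{a,b\}+\max\{a,b\}=a+b$,

$$J_{AB}=\frac{I}{n-I},\qquad \hat J_{AB}=\frac{\hat I}{n-\hat I},\qquad \hat I\le\frac n2.\tag{2}$$

For each $j$, let

$$I_j:=\sum_{h(x)=j}\min\{m_A(x),m_B(x)\},\qquad t_j:=\sum_{h(x)=j,\ x\notin T}\big(m_A(x)+m_B(x)\big).$$

We claim that

$$I_j\le\min\{a_j,b_j\}\le I_j+t_j.\tag{3}$$

The left inequality holds because $I_j\le a_j$ and $I_j\le b_j$ term by term. For the right one, if no item of $T$ hashes to $j$, then $a_j\le t_j$. Otherwise exactly one item $s\in T$ does. Then $a_j\le m_A(s)+t_j$ and $b_j\le m_B(s)+t_j$, while $\min\{m_A(s),m_B(s)\}\le I_j$. This proves (3).

Summing (3) over $j$ gives $\hat I=I+\delta n$ with $0\le\delta\le\tau$. By (2), $n-\hat I\ge\frac n2$, and so $n-I\ge(\frac12+\delta)n$. Therefore

$$0\le\hat J_{AB}-J_{AB}=\frac{\delta n^2}{(n-\hat I)(n-I)}\le\frac{4\delta}{1+2\delta}\le\frac{4\tau}{1+2\tau}.\qquad\square$$

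**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ and a uniformly random $h$, with probability at least $\frac{l!}{(l-k)!\,l^k}$,*

$$0\le\hat J_{AB}-J_{AB}\le\frac{4\varepsilon}{1+2\varepsilon}.$$

*In particular, (1) holds.*

**Proof.** Items outside $S$ account for at most $\varepsilon|A|$ occurrences in $A$ and at most $\varepsilon|B|$ in $B$. So Lemma 3.1 applies with $T=S$ and $\tau=\varepsilon$ whenever $h$ is injective on $S$. This event has probability $l(l-1)\cdots(l-k+1)/l^k$. Finally, $\frac{4\varepsilon}{1+2\varepsilon}<4\varepsilon<2\varepsilon+\frac{2\varepsilon}{1-\varepsilon}$. $\square$

### 3.2 Extension to Shorter Rows

The probability in (1) is at most $e^{-k(k-1)/(2l)}$, so it guarantees constant confidence only when $l$ is at least of order $k^2$. In Lemma 3.1, however, $T$ may depend on $h$. The usual Count-Min argument [3] then shows that a length linear in $k$ suffices, at the cost of an extra error term. This extension is not needed for (1).

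**Corollary 3.3.** *Let $\eta>0$ and $l\ge 8k/\eta$. Take $d$ independent rows whose hash functions satisfy $\Pr[h(x)=h(y)]\le1/l$ for all $x\ne y$. With probability at least $1-2^{-d}$, their smallest estimate lies in $[J_{AB},\,J_{AB}+4\varepsilon+\eta]$.*

**Proof.** In one row, let $T$ consist of the items of $S$ that collide with no other item of $S$, and let

$$Z:=\frac1n\sum_{x\in S\setminus T}\big(m_A(x)+m_B(x)\big).$$

Lemma 3.1 gives $0\le\hat J_{AB}-J_{AB}\le4(\varepsilon+Z)$ for every $h$. Each item of $S$ lies outside $T$ with probability at most $k/l$, so $\mathbb E[4Z]\le4k/l\le\eta/2$. By Markov's inequality, $4Z>\eta$ has probability at most $1/2$. It occurs in all $d$ rows with probability at most $2^{-d}$. $\square$

## 4 EVALUATION

### 4.1 Test on Tightness

Let $\varepsilon=r/q<1/2$, where $r,q$ are positive integers, and let $l\ge3$. Consider the following multisets and hash function.

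| item | $x$ | $u$ | $v$ | $y$ | $z$ |
|---|---|---|---|---|---|
| $m_A$ | $q-2r$ | $r$ | $0$ | $r$ | $0$ |
| $m_B$ | $q-2r$ | $0$ | $r$ | $0$ | $r$ |
| $h$ | $0$ | $1$ | $2$ | $2$ | $1$ |

The sets $\{x,u\}$ and $\{x,v\}$ are $\varepsilon$-supports of $A$ and $B$, and $h$ is injective on their union. The two counter arrays are equal, so

$$\hat J_{AB}-J_{AB}=1-\frac{q-2r}{q+2r}=\frac{4\varepsilon}{1+2\varepsilon}.$$

Thus, for rational $\varepsilon<1/2$, no smaller bound in terms of $\varepsilon$ holds throughout the no-collision event. We make no optimality claim about the probability.

### 4.2 Comparison with the Baseline

The table lists what each proof of (1) uses. Each direction of an inequality counts once.

| | Dong et al. [4] | Section 3.1 |
|---|---|---|
| Intermediate similarity | $J_{A'B'}$ | none |
| Stability lemma for the similarity | Lemma 3.4 | none |
| Error bounds for the sum of minima | 2 | 2 |
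| Error bounds for the sum of maxima | 2 | 0 |
| Chains of ratio estimates | 4 | 1 |
| Resulting error bound | $2\varepsilon+\frac{2\varepsilon}{1-\varepsilon}$ | $\frac{4\varepsilon}{1+2\varepsilon}$ |

One could remove two of the four chains in [4] by appealing to its Lemmas 3.1–3.3. That shortened proof would still pass through $J_{A'B'}$ and still need error bounds for the union. The identities in (2) remove both steps.

## 5 CONCLUSION

Because hashing preserves mass, the error of a SimiSketch CM row is determined by how much it overcounts the intersection. Bounding this one number, counter by counter, proves the theorem of Dong et al. with the same hypotheses, the same probability and a smaller error. Like the original theorem, our results concern the CM version only.
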